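\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\st}{\mathcal{S}}
\newcommand{\ust}{\mathcal{S}_{\mathrm{u}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\title{On the variance and bias of internode distance\\ for estimated gene trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods such as NJst and ASTRID infer a species tree from graph distances averaged over gene trees. For error-free gene trees, Roch showed that the variance of this internode distance can be linear in the graph distance in the species tree. We study estimated gene trees under the multispecies coalescent with infinite-sites mutations at rate $\theta$ per locus. Each estimate is a uniformly random binary tree compatible with the data. Consider $n$ species and branch lengths at least $f$. For fixed $f$ and $\theta$, we show that the worst-case ratio of single-gene variance to graph distance is bounded if $\theta f>\ln 2$, of order $\log n$ if $\theta f=\ln 2$, and of order $n^{1-\theta f/\ln 2}$ otherwise. For $f\le 1/5$, NJst and ASTRID are inconsistent on some ultrametric species tree whenever $1\le\theta<(\ln 2)/f$, and consistent on all species trees once $\theta$ exceeds a constant times $1/f$. In contrast, ASTRAL is consistent for every $\theta>0$, as are NJst and ASTRID when polytomies are left unresolved.
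\end{abstract}

\section{Introduction}

Because of incomplete lineage sorting, the genealogies of different loci often disagree with each other and with the species tree. The standard model of this effect is the multispecies coalescent (MSC)~\cite{RY}. Summary methods deal with it by estimating one tree per locus and combining the results. ASTRAL~\cite{astral} combines them through quartets. NJst~\cite{njst} and ASTRID~\cite{astrid} average the graph distance between each pair of species and apply a distance method to the resulting \emph{internode distances}. All three are statistically consistent when the gene trees are correct~\cite{astral,Kreidl,ADR}.

Roch~\cite{Roch} constructed species trees on which the variance of internode distance is at least proportional to the graph distance in the species tree. He suggested that fast-converging distance methods~\cite{ESSW}, which use only nearby pairs, might still match the sample complexity of ASTRAL~\cite{SRM}. His analysis assumes perfectly reconstructed gene trees, and he left the effect of estimation error open.

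Here we consider a particularly mild form of error. There is no homoplasy, so the data never support a false split. However, some edges receive no mutation, and the resulting polytomies are resolved at random. We determine, up to constants, how large the variance can then be relative to graph distance. Below a sharp threshold in locus length, it can be polynomial in the number of species even for a pair of sister species. We also show that internode distance acquires a bias which no number of genes removes. For a small shortest branch length $f$, the locus length needed to overcome this bias on all species trees is of order $1/f$. ASTRAL has no such requirement in this model.

Two earlier inconsistency results are closest to ours. Roch, Nute and Warnow~\cite{RNW} showed that long-branch attraction can mislead summary methods, including ASTRAL, on loci of bounded length. Our examples have a molecular clock and no homoplasy, and ASTRAL is consistent on them. Rhodes, Nute and Warnow~\cite{RhNW} showed that NJst and ASTRID are inconsistent under random deletion of taxa. Our data are complete, but our six-species example borrows their device of producing an exact tree metric on a wrong tree. The threshold in our variance bound is that of percolation on a binary tree, which Mossel and Steel~\cite{MS} found to govern the number of homoplasy-free characters needed to recover a single tree. Quartet methods for infinite-sites characters under the MSC were studied in~\cite{MGS}. Contracting or down-weighting poorly supported edges has been recommended on empirical grounds~\cite{astral3,SG,wastrid}.

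Section~\ref{sec:def} gives the model and the results, and Section~\ref{sec:disc} discusses their consequences. The proofs are in Sections~\ref{sec:var} and~\ref{sec:bias}.

\section{Definitions and results}\label{sec:def}

\paragraph{Gene trees and mutations}
A species tree $\st$ is a rooted binary tree with $n$ labeled leaves and branch lengths in coalescent units. We write $\ust$ for its unrooted topology and $d_\st(x,y)$ for graph distance in $\ust$. Let $\mathbb{S}(n,f)$ be the set of species trees with $n$ leaves and all branch lengths at least $f$. They need not be ultrametric. Each branch is a \emph{population}, and there is a population of infinite length above the root. One lineage starts at each leaf. Backwards in time, each pair of lineages in the same population coalesces at rate $1$.

Mutations fall on the gene tree as a Poisson process of rate $\theta>0$, each at a new site. The parameter $\theta$ is proportional to the length of the locus and is the same in all populations. Ancestral states are unknown. The \emph{data} of a gene therefore consist of the number of mutations inducing each split of the species. The $m$ genes are independent.

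The \emph{contracted tree} is the unrooted gene tree with all mutation-free internal edges contracted. It displays exactly the nontrivial splits seen in the data. The \emph{resolved tree} is a uniformly random binary refinement of it. This is the output of maximum parsimony with uniform tie-breaking. \emph{Unless stated otherwise, all methods are applied to resolved trees.}

\paragraph{Internode distance}
Let $d_j(x,y)$ be the number of edges between $x$ and $y$ in the $j$-th resolved tree, and set
\[
\hat\delta^m(x,y)=\frac1m\sum_{j=1}^m d_j(x,y),\qquad \bar\delta(x,y)=\E[d_1(x,y)].
\]
NJst applies neighbor joining to $\hat\delta^m$. By ASTRID we mean a binary tree $T$ minimizing the balanced minimum evolution length $\sum_{\{x,y\}}2^{1-d_T(x,y)}\hat\delta^m(x,y)$~\cite{Pauplin}, where $d_T$ is graph distance in $T$. By ASTRAL we mean a binary tree sharing the most quartets with the input trees.

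A method is \emph{consistent} on $\st$ if, almost surely, it returns $\ust$ for all large $m$. It \emph{fails} on $\st$ if, almost surely, it returns a different tree for all large $m$.

\paragraph{Main results}
Put $q=e^{-\theta f}$ and $B_n=\sum_{j=0}^{\lfloor\log_2 n\rfloor}(2q)^j$. For fixed $f$ and $\theta$,
\[
B_n=\begin{cases}
\Theta(1)&\text{if }\theta f>\ln2,\\
\Theta(\log n)&\text{if }\theta f=\ln 2,\\
\Theta(n^{1-\theta f/\ln 2})&\text{if }\theta f<\ln 2.
\end{cases}
\]

\begin{thm}[Worst-case variance]\label{thm:var}
For all $f,\theta>0$ there are $C_1,C_2>0$ such that the following hold for all $n\ge5$ and $m\ge1$.
\begin{enumerate}
\item[(a)] Some ultrametric $\st\in\mathbb{S}(n,f)$ has a pair $a,b$ with $d_\st(a,b)=2$ and
\[\var[\hat\delta^m(a,b)]\ge C_1B_n/m.\]
\item[(b)] For every $\st\in\mathbb{S}(n,f)$ and every pair $x\neq y$,
\[\var[\hat\delta^m(x,y)]\le C_2B_n\,d_\st(x,y)/m.\]
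\end{enumerate}
\end{thm}

\noindent Thus the linear order found in~\cite{Roch} cannot be exceeded when $\theta f>\ln2$. For smaller $\theta f$ it is exceeded, in the worst case, by a factor of order exactly $B_n$.

\begin{thm}[Locus length needed for consistency]\label{thm:len}
Let $0<f\le 1/5$.
\begin{enumerate}
\item[(a)] If $1\le\theta<(\ln2)/f$, then for some $n$ there is an ultrametric $\st\in\mathbb{S}(n,f)$ on which NJst and ASTRID fail.
\item[(b)] If $\theta\ge1200/f$, then NJst and ASTRID are consistent on every $\st\in\mathbb{S}(n,f)$, for all $n\geq 4$.
\end{enumerate}
\end{thm}

The next theorem shows that changing only the tie-breaking rule, or only the distance method, does not restore consistency. A \emph{compatible estimator} is a possibly randomized map from the data of one gene to a binary tree displaying every observed split, which commutes with relabelings of the species. A distance method is \emph{stable} if, for every binary tree $T$ with positive edge lengths, it returns $T$ on some neighborhood of the path metric of $T$. Any method with a positive safety radius in the sense of~\cite{Atteson} is stable.

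\begin{thm}[Small counterexamples]\label{thm:small}
Let $\theta>0$.
\begin{enumerate}
\item[(a)] If $0<f\le\theta^2/(200(1+\theta)^4)$, there is an ultrametric $\st\in\mathbb{S}(5,f)$ on which, with gene trees from any compatible estimator, NJst and ASTRID fail and ASTRAL is consistent.
\item[(b)] Every stable distance method, applied to $\hat\delta^m$, fails on some ultrametric species tree with six leaves.
\end{enumerate}
\end{thm}

For comparison we record the following consequence of the exchangeability argument of~\cite{Kreidl,ADR} and the union bound of~\cite{SRM}.

\begin{prop}[Methods that are not affected]\label{prop}
Let $\theta>0$, $\st\in\mathbb{S}(n,f)$ and $\gamma=(1-e^{-f})\theta/(2+\theta)$.
\begin{enumerate}
\item[(a)] In the resolved tree, each quartet of $\ust$ is more likely than either alternative by at least $\gamma$. Hence ASTRAL is consistent, and it errs with probability at most $\epsilon$ if $m\ge2\gamma^{-2}\ln(n^4/\epsilon)$.
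\item[(b)] The expected graph distance in the contracted tree is a tree metric on $\ust$ with internal edge lengths at least $\gamma$. Hence NJst and ASTRID are consistent on contracted trees.
\end{enumerate}
\end{prop}

\section{Discussion}\label{sec:disc}

\paragraph{Practical implications}
Fast-converging methods use pairs at graph distance $O(\log n)$. By Theorem~\ref{thm:var}, such pairs have variance $O(\log n)/m$ when $\theta f>\ln2$. When $\theta f<\ln 2$, even sister species can have variance polynomial in $n$.

Restricting attention to nearby pairs does not remove the bias either. In the example of Theorem~\ref{thm:len}(a), one edge is contradicted by \emph{every} four-point comparison that takes one leaf from each of the four adjacent subtrees. Theorem~\ref{thm:small}(b) covers all stable methods, fast-converging or not. So the proposal of~\cite{Roch} does not extend to resolved trees without an assumption on locus length. Proposition~\ref{prop}(b) gives a simple remedy for the bias in this model: do not count edges that carry no mutation.

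\paragraph{The source of the bias}
Random resolution adds the same probability to the three topologies of a quartet, which is harmless for ASTRAL. Internode distance, however, weights each quartet by the length of its middle path. Resolving a polytomy of degree $s$ adds about $\sqrt s$ edges to a path through it. A lineage that emerges from a radiation without a recent mutation brings a large polytomy with it, and so inflates the weight of whichever pairing it enters first. This pairing can be a discordant one.

\paragraph{Finitely many sites}
Consider the Jukes--Cantor model with $k$ sites, each mutating at rate $\theta/k$. On a fixed species tree, the probability that some site mutates twice tends to $0$ as $k\to\infty$. The law of a uniformly chosen most parsimonious tree therefore converges to that of the resolved tree. Our inconsistency proofs rest on open conditions on $\bar\delta$, so the same examples defeat this estimator for all large $k$.

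\section{Variance of internode distance}\label{sec:var}

This section proves Theorem~\ref{thm:var}. The argument runs as follows.
\begin{itemize}
\item Polytomies are clusters of coalescences joined by mutation-free paths. A cluster of size $s$ contributes variance of order $s$.
\item A balanced clade produces clusters of expected size $B_n$, up to constants, and no clade produces larger ones.
\item The process regenerates at a positive rate along a path of the species tree, so contributions from different parts of the path essentially add.
\end{itemize}

\paragraph{Setting for analysis}
Since $\var[\hat\delta^m]=\var[d_1]/m$, we consider one gene and write $d=d_1$. The notation $\lesssim$ and $\gtrsim$ hides positive constants depending only on $f$ and $\theta$. The \emph{stem} of a clade is the population just above its root.

We use standard facts about the coalescent in one population~\cite{Kingman,Ber}. Whatever the initial number of lineages, the number left at time $t>0$ is stochastically dominated by the number $N_t$ left when starting from infinitely many, and
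\begin{equation}\label{eq:king}
\E N_t\le1+2/t,\qquad \E N_t^2<\infty,\qquad \prob[N_t=1]>0,\qquad \prob[N_t>1]\le3e^{-t}.
\end{equation}
Put $\kappa=1+2/f$. For $\st\in\mathbb{S}(n,f)$, the expected number of lineages at any point of $\st$ is at most $2\kappa$. The same bound holds for the expected number of coalescences in any population.

Two coalescences belong to the same \emph{cluster} if the path between them in the rooted gene tree has no mutation. At a given point of $\st$, a lineage \emph{carries} those coalescences below it to which it is joined by a mutation-free path. The size $|v|$ of a cluster $v$ is the number of its coalescences, not counting the root of the gene tree. A cluster with $|v|\ge1$ is a vertex of degree $|v|+2$ in the contracted tree. A cluster of size $0$ consists of the root alone and disappears on unrooting.

Let $P(x,y)$ be the set of clusters meeting the path from $x$ to $y$. Then
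\begin{equation}\label{eq:sum}
d(x,y)=1+\sum_{v\in P(x,y)}\xi_v .
\end{equation}
Given the genealogy and the mutations, the $\xi_v$ are independent and $\xi_v$ has the law of $\xi^{(|v|)}$. Here $\xi^{(s)}$ is the number of internal vertices between two fixed leaves of a uniform binary tree with $s+2$ leaves. Let $\varphi(s)=\E\xi^{(s)}$. The moment formulas behind the next lemma are classical~\cite{SP}.

\begin{lemma}[Crossing a polytomy]\label{lem:phi}
We have $\varphi(0)=0$, $\varphi(1)=1$, $\varphi(2)=5/3$ and $0\le\varphi(s+1)-\varphi(s)\le1$. There is an absolute constant $\alpha>0$ such that, for all $s\ge0$,
\[
\alpha\sqrt s\le\varphi(s)\le2\sqrt s,\qquad \E[(\xi^{(s)})^2]\le4s,\qquad \var[\xi^{(s)}]\ge\alpha(s-1).
\]
\end{lemma}
\begin{proof}
Let $L_s=\xi^{(s)}+1$, so $L_0=1$. Attaching a new leaf to a uniform one of the $2s+1$ edges lengthens the path by one with probability $L_s/(2s+1)\le 1$. This gives the bound on the increments and, by induction,
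\[
\E L_s=\prod_{i=1}^s\frac{2i}{2i-1},\qquad \E[L_s(L_s+1)]=4s+2 .
\]
Hence $\E[(\xi^{(s)})^2]=4s-3\varphi(s)$. By Wallis' formula, $\varphi(s)\sim\sqrt{\pi s}$ and $\var[\xi^{(s)}]\sim(4-\pi)s$. The variance is positive for $s\ge2$, and the claims follow.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:var}(a)}
Let $h=\lfloor\log_2(n-3)\rfloor$, and let $\cC$ be a complete binary clade with $2^h$ leaves whose edges and stem have length $f$. Join it at a vertex $u$ to a cherry $(a,b)$ whose stem has length $f$. Place the remaining species in an outgroup. Choose the other lengths so that the tree is ultrametric and lies in $\mathbb{S}(n,f)$.

For $0\le j<h$, the clade $\cC$ has $2^j$ internal vertices at depth $j$. The population above each of them contains a coalescence with probability at least $1-e^{-f}$. That coalescence is carried to $u$ with probability at least $q^{j+1}$. So the expected number of coalescences carried to $u$ by lineages from $\cC$ is $\gtrsim\sum_{j<h}(2q)^j\gtrsim B_n$.

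Condition on the process in $\cC$ and its stem, and let $w$ be one of these coalescences. Consider the event that
\begin{itemize}
\item $a$ and $b$ do not coalesce below $u$;
\item among the lineages of $a$, $b$ and $w$, those of $a$ and $w$ coalesce first; and
\item the lineage of $w$ has no mutation before then.
\end{itemize}
It has probability $e^{-f}\cdot\frac13\cdot\frac3{3+\theta}$. When it occurs, the cluster of $w$ belongs to $P(a,b)$ and contains a non-root coalescence above $u$. Hence $\sum_{v\in P(a,b)}(|v|-1)_+$ is at least the number of $w$ for which the event occurs. By~\eqref{eq:sum}, the conditional variance formula and Lemma~\ref{lem:phi},
\[
\var[d(a,b)]\ge\alpha\,\E\sum_{v\in P(a,b)}(|v|-1)_+\gtrsim B_n. \qquad\qed
\]

\paragraph{Proof of Theorem~\ref{thm:var}(b)}
We first bound what one clade can contribute.

\begin{lemma}[Contribution of a clade]\label{lem:clade}
Let $K$ lineages leave the stem of a proper clade of $\st\in\mathbb{S}(n,f)$, carrying $M$ coalescences in total. Then $\E K^2\lesssim1$ and $\E M\le\E[KM]\lesssim B_n$.
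\end{lemma}
\begin{proof}
The first bound follows from~\eqref{eq:king}. Let $M'$ be the number of lineages entering the stem plus the number of coalescences they carry. Then $M\le M'$. Since $M'$ is determined below the stem, $\E[KM]\le\kappa\,\E M'$.

At most $2^{j+1}$ populations of the clade are separated from the stem by exactly $j$ others, and there are at most $2n$ in all. A coalescence in such a population is carried to the stem with probability at most $q^j$. With $J=\lfloor\log_2n\rfloor$,
\begin{equation}\label{eq:mass}
\E M'\le2\kappa\Big(1+\sum_{j\le J}2^{j+1}q^j+2nq^{J+1}\Big)\lesssim B_n.\qedhere
\end{equation}
\end{proof}

Let $u$ be the most recent common ancestor (MRCA) of $x$ and $y$ in $\st$. The \emph{spine} is the set of populations ancestral to $x$ or $y$. A spine population $e$ receives lineages from at most one clade off the spine. Let $K_e,M_e$ be the variables of Lemma~\ref{lem:clade} for that clade, or $0$ if there is none.

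We generate $d(x,y)$ from independent blocks $\omega_e$, one for each spine population. The block $\omega_e$ has three independent parts:
\begin{itemize}
\item the genealogy and mutations in the clade feeding $e$, including its stem;
\item a coalescent with mutations in $e$, started from the labels $1,2,\ldots$; if $k$ lineages enter $e$, we order them by smallest descendant leaf and use its restriction to the first $k$ labels;
\item a sequence of uniform variables, used to generate $\xi_v$ for the clusters $v\in P(x,y)$ whose highest coalescence lies in $e$.
\end{itemize}

Call a non-root spine population a \emph{cut} if its infinite coalescent has a single lineage at time $f/2$ and this lineage mutates during $(f/2,f)$. By~\eqref{eq:king}, cuts occur independently with some probability $\rho=\rho(f,\theta)>0$. They are independent of the $K_e$ and $M_e$. Exactly one lineage leaves a cut, and it carries nothing. Detaching each cut from its parent therefore splits the spine into segments, and the contribution of a segment to~\eqref{eq:sum} depends only on its own blocks.

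Let $I_e$ be the segment containing $e$ when $e$ is declared not to be a cut. It does not depend on $\omega_e$. Let $R_e\ge0$ be the total contribution to~\eqref{eq:sum} of the clusters whose highest coalescence lies in $I_e$. Resampling $\omega_e$ changes only this part of the sum.

If $e$ is the $j$-th population above $u$, let $A_e$ be the event that none of the first $j-1$ is a cut. Outside $A_e$, resampling $\omega_e$ has no effect. For $e$ below $u$, let $A_e$ be the sure event. The Efron--Stein inequality~\cite{Steele} states that the variance is at most half the sum of the mean squared changes caused by resampling single blocks. Thus
\[
\var[d(x,y)]\le\sum_e\E[R_e^2\,\ind_{A_e}].
\]

At most $Y=2+\sum_{e'\in I_e}K_{e'}$ lineages enter $I_e$. So $R_e$ involves at most $Y$ clusters, of total size at most $Y+\sum_{e'\in I_e}M_{e'}$. By Cauchy--Schwarz and Lemmas~\ref{lem:phi} and~\ref{lem:clade},
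\[
\E[R_e^2\mid\text{cuts}]\le4\,\E\Big[Y\Big(Y+\sum_{e'\in I_e}M_{e'}\Big)\,\Big|\,\text{cuts}\Big]\lesssim|I_e|^2B_n .
\]
At most three spine populations lie at distance $k$ from $e$, and each belongs to $I_e$ with probability at most $(1-\rho)^{k-1}$. Hence $\E|I_e|^4\lesssim1$.

Each of the at most $d_\st(x,y)+1$ spine populations below $u$ therefore contributes $\lesssim B_n$. By Cauchy--Schwarz, the $j$-th one above $u$ contributes $\lesssim B_n(1-\rho)^{(j-1)/2}$. Summing gives the result.\qed

\section{Bias of internode distance}\label{sec:bias}

We now prove Proposition~\ref{prop} and Theorems~\ref{thm:small} and~\ref{thm:len}, in that order. The \emph{middle path} of a quartet in a tree is the path that separates its two pairs.

\paragraph{Proof of Proposition~\ref{prop}}
Take four species such that the rooted restriction of $\st$ is $(((a,b),c),o)$ or $((a,b),(c,o))$. Let $Z$ be the number of mutated edges on the middle path of the quartet in the unrooted gene tree. Let $A$ be the event that two of the four lineages coalesce in a population ancestral to only these two of the four species. Then $\prob[A]\ge1-e^{-f}$.

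On $A$, the gene quartet is $ab|co$. The merged lineage stays on the middle path until it meets one of the other two, which happens at rate at most $2$. Hence $\prob[Z\ge1\mid A]\ge\theta/(2+\theta)$.

On $A^c$, the lineages of $a,b,c$ are distinct when they first all share a population. Permuting the subtrees below them preserves the law of what follows, preserves $Z$, and permutes the three quartet topologies. For $\psi(Z)=Z$ or $\psi(Z)=\ind\{Z\ge1\}$, the quantities $W(t)=\E[\psi(Z);\text{ the gene quartet is }t]$ therefore satisfy
\[
W(ab|co)-\gamma\ge W(ac|bo)=W(ao|bc).
\]
With $\psi(Z)=Z$, this is the four-point condition for contracted trees, which gives (b). The resolved quartet equals the gene quartet if $Z\ge1$ and is uniform otherwise. So the other choice of $\psi$ gives the gap in (a). By Hoeffding's inequality, each of fewer than $n^4$ comparisons of quartet counts goes wrong with probability at most $e^{-m\gamma^2/2}$. If none does, ASTRAL returns $\ust$.\qed

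\paragraph{Setting for the counterexamples}
Consider a species tree $(((a,b),\cC),o)$, where $\cC$ is a clade. The stem of $(a,b)$ has length $f$ and meets the stem of $\cC$ at a vertex $u$. The population above $u$ has length $g$. Pendant lengths do not affect the resolved tree, so they can be chosen to make our examples ultrametric.

\begin{lemma}[One wrong comparison suffices]\label{lem:fail}
If $\bar\delta(a,b)+\bar\delta(c,o)>\bar\delta(a,c)+\bar\delta(b,o)$ for all $c\in\cC$, then NJst and ASTRID fail.
\end{lemma}
\begin{proof}
Almost surely the same inequalities hold for $\delta=\hat\delta^m$ for all large $m$. Write $F(c)=\delta(a,b)+\delta(c,o)-\delta(a,c)-\delta(b,o)>0$.

Exchanging $b$ and $\cC$ in $\ust$ lowers the balanced minimum evolution length by $\frac14\sum_c2^{-k_c}F(c)$, where $k_c$ is the depth of $c$ in $\cC$. So $\ust$ is not even a local minimum under nearest-neighbor interchanges.

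With $r$ active nodes, neighbor joining merges a pair minimizing
\[
Q(i,j)=(r-2)\delta(i,j)-\sum_k\delta(i,k)-\sum_k\delta(j,k).
\]
It gives the new node the distances $\frac12(\delta(i,\cdot)+\delta(j,\cdot)-\delta(i,j))$. Suppose that it returns $\ust$, and consider the first merger involving $a$, $b$ or $o$. All earlier mergers were inside $\cC$, and $F$ at a merged node is the average of $F$ at its two parts. So $F(l)>0$ for every active node $l$ in $\cC$, and
\[
Q(a,b)-Q(b,o)=\sum_lF(l)>0 .
\]
Thus $(a,b)$ is not selected. The only other correct merger is $(l,o)$ when $r=4$, but then $Q(l,o)=Q(a,b)$. This is a contradiction.
\end{proof}

Let $D(x,y)=1+\sum_{v\in P(x,y)}\varphi(|v|)$, so that $\E D=\bar\delta$. Fix $c\in\cC$ and put
\[
\Delta=D(a,b)+D(c,o)-D(a,c)-D(b,o).
\]
Our goal is to make $\E\Delta$ positive. If the contracted tree displays $ac|bo$, then $\Delta$ is the sum of $\varphi(|v|)$ over the two clusters at the ends of the middle path, plus twice the sum over the clusters in between. If it displays $ab|co$, then $\Delta$ is minus the corresponding sum. Otherwise $\Delta=0$.

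Let $K$ be the number of lineages leaving the stem of $\cC$, and let $M$ be the number of coalescences carried by the lineage of $c$ at $u$. Let $\cN$ be the event that $a,b$ do not coalesce below $u$. Let $\cG$ be the event that $a,b,c$ have all coalesced below the root of $\st$. Given the process below $u$, the event $\cG$ has probability at least $1-3e^{-g}$.

Now restrict the genealogy to $a,b,c$. Its \emph{inner edge} joins its two coalescences. Set $\sigma=1$ if $a,c$ coalesce first and the inner edge has a mutation. Set $\sigma=-1$ if $a,b$ coalesce first and the inner edge has a mutation. Set $\sigma=0$ otherwise. Let $\chi=\sigma$ if the lineage of $c$ has no mutation between $u$ and its first coalescence with $a$ or $b$, and $\chi=0$ otherwise. The tuple $(\sigma,\chi,\cN,\cG)$ is independent of the process in $\cC$ and its stem.

\begin{lemma}[Attraction to a polytomy]\label{lem:attr}
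\leavevmode
\begin{enumerate}
\item[(i)] On $\cN\cap\{M=0\}$, the mean of $\Delta$ given the process below $u$ is $0$. Also $\E[\sigma\ind_\cG\mid\cN]=0$.
\item[(ii)] On $\{K=1\}\cap\cG$, we have $\Delta=2\sigma+\chi\,(\varphi(M+1)-1)$.
\item[(iii)] $\displaystyle\E[\chi\mid\cN]=\beta_0:=\frac{2\theta^2}{(1+\theta)(1+2\theta)(3+\theta)}$.
\item[(iv)] If $f\le1/5$ and $1\le\theta<(\ln2)/f$, then $\beta:=\E\chi>0$. The value $\beta$ depends only on $f$ and $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Exchange the futures of the lineages of $b$ and $c$ at $u$. This preserves the law and $\cG$, and negates $\sigma$. If both lineages carry nothing, it preserves all cluster sizes and so negates $\Delta$.

(ii) If $\sigma=0$, then $\Delta=0$. Otherwise the middle path is the inner edge, and its two ends lie in different clusters. Both clusters have size $1$, except that the end where $c$ joins has size $M+1$ when $\chi\ne0$.

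(iii) Given $\cN$, the first coalescence involves a uniform pair and occurs after an exponential time of rate $3$. The second follows after an independent exponential time $\tau$ of rate $1$. Hence
\begin{align*}
\prob[\chi=1\mid\cN]&=\frac1{3+\theta}\,\E[1-e^{-\theta\tau}]=\frac1{3+\theta}\cdot\frac\theta{1+\theta},\\
\prob[\chi=-1\mid\cN]&=\frac1{3+\theta}\,\E[e^{-\theta\tau}(1-e^{-\theta\tau})]=\frac1{3+\theta}\Big(\frac1{1+\theta}-\frac1{1+2\theta}\Big).
\end{align*}
The difference is $\beta_0$.

(iv) Suppose that $a,b$ coalesce at distance $r\le f$ below $u$. Then $e^{-\theta r}\ge1/2$, and $\chi=-1$ with probability
\[
\E[e^{-\theta\tau}(1-e^{-\theta(\tau+r)})]=\frac1{1+\theta}-\frac{e^{-\theta r}}{1+2\theta}\le\frac{1+3\theta}{2(1+\theta)(1+2\theta)} .
\]
Since $\prob[\cN]=e^{-f}$, we get $\beta>0$ whenever $e^f-1<4\theta^2/((3+\theta)(1+3\theta))$. The right side increases with $\theta$ and equals $1/4$ at $\theta=1$, while $e^{1/5}-1<1/4$.
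\end{proof}

\paragraph{Proof of Theorem~\ref{thm:small}(a)}
Let $\cC$ be a cherry with a stem of length $1$. We first treat resolved trees. Here $|\Delta|\le4$ and $M\in\{0,1\}$. The event $M=1$ implies $K=1$, and
\[
\prob[M=1]=\int_0^1e^{-t}e^{-\theta(1-t)}\,dt\ge\frac1{e(1+\theta)} .
\]
By Lemma~\ref{lem:attr}, $\E[\Delta\mid\cN,M=0]=0$, while $\E[\Delta\mid\cN,M=1]\to\frac23\beta_0$ as $g\to\infty$. Note that $\beta_0\ge\theta^2/(3(1+\theta)^3)$ and $f\le1$. For large $g$ we obtain
\[
\E\Delta\ge\frac{e^{-f}\beta_0}{2e(1+\theta)}-4f\ge\frac{\theta^2}{6e^2(1+\theta)^4}-4f>0 .
\]
By symmetry this holds for both $c\in\cC$. Fix such a $g$.

Next, lengthen all five pendant branches by $\ell$. The law of the resolved tree does not change. Given the genealogy and the counts of nontrivial splits, the five singleton counts are independent Poisson variables with means $\theta(\ell+s_x)$. The joint law of the $s_x$ and the nontrivial counts does not depend on $\ell$. For fixed $s$, the total variation distance between Poisson laws of means $\theta(\ell+s)$ and $\theta\ell$ tends to $0$ as $\ell\to\infty$. So the data are within total variation $o(1)$ of modified data in which the singleton counts are i.i.d.\ and independent of the rest.

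Apply any compatible estimator to the modified data. Given the nontrivial counts, the law of its output is invariant under all permutations of the species that preserve these counts. On five leaves, these permutations act transitively on the binary refinements of the contracted tree. Indeed, two nontrivial splits leave one refinement, one split leaves three that are permuted by the larger side, and with no split all $15$ trees have the same shape. The output is therefore a uniform refinement.

Thus, uniformly over compatible estimators, the law of the estimate converges to that of the resolved tree as $\ell\to\infty$. For large $\ell$, the strict inequalities needed in Lemma~\ref{lem:fail} persist, and the quartet gaps of Proposition~\ref{prop}(a) remain positive.\qed

\paragraph{Proof of Theorem~\ref{thm:small}(b)}
Replace the leaf $a$ by a cherry $\cA=(a,a')$ and take $\cC=(c,c')$. Give both stems length $g$. First let $f=0$, so that $\cA$, $b$ and $\cC$ meet at $u$.

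The matrix $\bar\delta$ is then invariant under $a\leftrightarrow a'$, $c\leftrightarrow c'$ and $\cA\leftrightarrow\cC$. It has only five distinct entries. Solving for five edge weights shows that it is the path-length function of the tree $T^*=((\cA,\cC),(b,o))$, with the following weights:
\begin{itemize}
\item the central edge has weight $\frac12\E\Delta$;
\item the edges above $\cA$ and $\cC$ have weight $\frac12(\bar\delta(a,c)-\bar\delta(a,a'))$;
\item each pendant edge has a weight of the form $\frac12(\bar\delta(x,y)+\bar\delta(x,z)-\bar\delta(y,z))\ge1$.
\end{itemize}

As $g\to\infty$, with probability tending to $1$ each cherry coalesces in its stem and then mutates there. In that case $d(a,a')=2$ and $d(a,c)\ge4$. So the edges above $\cA$ and $\cC$ have positive weight for large $g$.

The exchange in Lemma~\ref{lem:attr}(i) gives $\E[\Delta\mid M=0]=0$. Given $M=1$, with probability tending to $1$ a single lineage carrying nothing leaves the stem of $\cA$, and it then behaves like the leaf $a$. Hence $\E[\Delta\mid M=1]\to\frac23\beta_0>0$. For a large fixed $g$, all edges of $T^*$ thus have positive weight. A stable method returns $T^*$ on an open neighborhood $U$ of this metric.

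Now give the stem of $(\cA,b)$ length $f>0$. A coalescence or mutation occurs in it with probability at most $3(1+\theta)f$. So $\bar\delta\in U$ for small $f$, and almost surely $\hat\delta^m\in U$ for all large $m$. But $\ust=((\cA,b),(\cC,o))\ne T^*$.\qed

\paragraph{Proof of Theorem~\ref{thm:len}(a)}
Return to the tree $(((a,b),\cC),o)$. Let $\cC$ be a complete binary clade with $2^h$ leaves and edges of length $f$, and give its stem length $g\ge 2$. Here $2q>1$. Hidden constants do not depend on $g$ or $h$.

Suppose that $K_0$ lineages enter the stem of $\cC$, carrying $M_1,\ldots,M_{K_0}$ coalescences. Let $L$ be the number of leaves of $\cC$ joined to the bottom of the stem by a mutation-free path.

\begin{lemma}[Size of the incoming polytomy]\label{lem:size}
We have $\E\sum_i\sqrt{M_i}\lesssim(2q)^{h/2}$ and $\E\sqrt L\gtrsim(2q)^{h/2}$.
\end{lemma}
\begin{proof}
As in~\eqref{eq:mass}, $\E\sum_iM_i\lesssim(2q)^h$. Also $\E K_0\le2\kappa$. Cauchy--Schwarz gives the first bound.

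Next, $\E L=(2q)^h$. If the MRCA of two leaves in $\cC$ lies $j$ edges above them, their lineages are disjoint for a time at least $jf$. So both leaves are counted in $L$ with probability at most $q^{h+j}$. Hence
\[
\E L^2\le(2q)^h\sum_{j=0}^h(2q)^j\lesssim(2q)^{2h}.
\]
H\"older's inequality gives $\E\sqrt L\ge(\E L)^{3/2}(\E L^2)^{-1/2}$, and the second bound follows.
\end{proof}

We split $\E\Delta$ according to the event $\mathcal{H}=\{K=1\}\cap\cG$.

\emph{On $\mathcal{H}$.} Let $L'\le L$ count the leaves of $\cC$ joined to $u$ by a mutation-free path. If $K=1$, then $M+1\ge L'$. Also $\sqrt{L'}\ge L'/\sqrt L$ when $L>0$. Given the process below the stem and the genealogy in the stem, $L'$ has mean $e^{-\theta g}L$. By~\eqref{eq:king} and Lemmas~\ref{lem:phi} and~\ref{lem:size},
\[
\E[\varphi(M+1);K=1]\ge\alpha(1-3e^{-g})\,e^{-\theta g}\,\E\sqrt L\gtrsim e^{-\theta g}(2q)^{h/2}.
\]
Take $g$ large enough that $3e^{-g}\le\beta/2$. By Lemma~\ref{lem:attr}(ii), (iv) and independence,
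\begin{equation}\label{eq:good}
\E[\Delta;\mathcal{H}]\ge\tfrac12\beta\,\E[\varphi(M+1);K=1]-2 .
\end{equation}

\emph{Off $\mathcal{H}$.} Let $F_i$ be the event that the ancestral line of the $i$-th entering lineage has no mutation in the stem. Every cluster counted in $\Delta$ contains a coalescence outside $\cC$ and its stem. So it contains the coalescences carried by the $i$-th lineage only if $F_i$ occurs. Only $K_0+2$ coalescences take place in the stem or outside $\cC$. By $\varphi(s)\le2\sqrt s$ and subadditivity of the square root,
\[
|\Delta|\le4(K_0+2)+4\sum_i\sqrt{M_i}\,\ind_{F_i}.
\]
Given the process below the stem, $\mathcal{H}^c$ has probability at most $6e^{-g}$ and depends only on the genealogy. Given the genealogy as well, each $F_i$ has probability $e^{-\theta g}$. By Lemma~\ref{lem:size},
\begin{equation}\label{eq:bad}
\E[|\Delta|;\mathcal{H}^c]\lesssim1+e^{-g}e^{-\theta g}(2q)^{h/2}.
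\end{equation}

Combining~\eqref{eq:good} and~\eqref{eq:bad}, there are $C_3,C_4>0$ depending only on $f,\theta$ such that
\[
\E\Delta\ge(C_3-C_4e^{-g})\,e^{-\theta g}(2q)^{h/2}-C_4 .
\]
Choose $g$ so that the first factor is positive, and then choose $h$ large. We get $\E\Delta>0$ for every $c\in\cC$, and Lemma~\ref{lem:fail} applies.\qed

\paragraph{Proof of Theorem~\ref{thm:len}(b)}
Let $\st\in\mathbb{S}(n,f)$ be arbitrary and assume $\theta f\ge1200$. We show that $\bar\delta$ is close to a tree metric on $\ust$. The first step bounds what a single lineage carries.

\begin{lemma}[Load of one lineage]\label{lem:load}
Let $y$ be a leaf below a vertex $u$ of $\st$, and let $M_y$ be the number of coalescences carried by its lineage at $u$. Then $\E M_y\le13$.
\end{lemma}
\begin{proof}
For $j\ge1$, consider the points of $\st$ at distance $jf$ below $u$, together with the leaves below $u$ at smaller distance. There are at most $2^j$ such points. The expected number of lineages at each is at most $2\kappa\le6/f$. Given the process below these points, each of these lineages other than that of $y$ coalesces with that of $y$ before $u$ with probability at most $jf$.

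Hence the subtree below the lineage of $y$ at $u$ has, in expectation, at most $6j2^j$ coalescences at distance less than $jf$ from $u$. A coalescence at distance at least $(j-1)f$ is carried to $u$ with probability at most $q^{j-1}$. Therefore
\[
\E M_y\le\sum_{j\ge1}6j2^jq^{j-1}=\frac{12}{(1-2q)^2}\le13.\qedhere
\]
\end{proof}

Let $H(x)$ be the sum of $\varphi(|v|)$ over the clusters met by the ancestral line of $x$. Let $v_{xy}$ be the cluster containing the coalescence of $x$ and $y$. Then
\[
D(x,y)=1+H(x)+H(y)-G(x,y),\qquad G(x,y)=\varphi(|v_{xy}|)+2\sum_{v}\varphi(|v|),
\]
where the last sum runs over the other clusters met by the ancestral line of that coalescence. Put $\eta=52/(1+\theta)$.

\begin{lemma}[Approximate exchangeability]\label{lem:swap}
Let $x,y,y'$ be leaves below a vertex $u$ of $\st$. Let $A$ be an event determined below $u$ on which the lineage of $x$ at $u$ differs from those of $y$ and $y'$. Then
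\[
\big|\E[G(x,y)-G(x,y');A]\big|\le\eta .
\]
\end{lemma}
\begin{proof}
Condition on the process below $u$, and assume that $A$ holds. If $y$ and $y'$ share a lineage at $u$, the difference is $0$. Otherwise, define $G^\circ$ like $G$, but leave out of the cluster sizes the coalescences carried by these two lineages. By exchangeability, $G^\circ(x,y)$ and $G^\circ(x,y')$ have the same conditional mean.

The lineages of $x$ and $y$ coalesce at an exponential time $\tau$ of rate $1$ above $u$. Every cluster counted in $G(x,y)$ contains a coalescence at time $\tau$ or later. It can include the coalescences carried by the lineage of $y$, or of $y'$, only if that lineage has no mutation up to time $\tau$. This has probability $1/(1+\theta)$.

Since $\varphi$ has increments in $[0,1]$, the conditional mean of $G(x,y)-G^\circ(x,y)$ lies between $0$ and $2(M_y+M_{y'})/(1+\theta)$. The same holds for $(x,y')$. Lemma~\ref{lem:load} completes the proof.
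\end{proof}

For each internal vertex $u$ of $\st$, fix leaves $x_u,y_u$ with MRCA $u$ and set $t(u)=\E G(x_u,y_u)$. Two applications of Lemma~\ref{lem:swap} give
\begin{equation}\label{eq:close}
|\E G(x,y)-t(u)|\le2\eta\quad\text{whenever $x,y$ have MRCA $u$.}
\end{equation}

Let $u'$ be the parent of $u$. Write $x=x_u$ and $y=y_u$, and take a leaf $z$ whose MRCA with $x$ is $u'$. With probability at least $1-e^{-f}$, the lineages of $x$ and $y$ coalesce below $u'$. In that case $G(x,y)\ge G(x,z)$. The difference is at least $1$ if their common lineage mutates above $u'$ before meeting that of $z$, which has conditional probability $\theta/(1+\theta)$. On the event that $x,y$ do not coalesce below $u'$, we apply Lemma~\ref{lem:swap} at $u'$. Together with~\eqref{eq:close} for $(x,z)$, this gives
\[
t(u)-t(u')\ge\frac{(1-e^{-f})\,\theta}{1+\theta}-3\eta\ge\frac{600}{1+\theta}-3\eta>8\eta .
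\]

Define $\delta^*(x,y)=1+\E H(x)+\E H(y)-t(u)$, where $u$ is the MRCA of $x$ and $y$. This is a path-length function on $\st$ in which the internal edge $(u,u')$ has weight $(t(u)-t(u'))/2>4\eta$. By~\eqref{eq:close}, $\|\bar\delta-\delta^*\|_\infty\le2\eta$.

Adding a constant to all distances affects neither method, so we may assume that the pendant weights also exceed $4\eta$. Almost surely, for all large $m$, the distance $\|\hat\delta^m-\delta^*\|_\infty$ is then less than half the shortest edge of $\delta^*$. Under this condition, both neighbor joining~\cite{Atteson} and balanced minimum evolution~\cite{PGG} return the tree underlying $\delta^*$, which is $\ust$.\qed

\section{Conclusion}

For randomly resolved gene trees under the infinite-sites model, we have determined the worst-case ratio of variance to graph distance up to constants depending on $f$ and $\theta$. It changes from bounded to polynomial in $n$ at $\theta f=\ln2$. For small $f$, NJst and ASTRID need a locus length of order $1/f$ to be consistent on all species trees. Leaving polytomies unresolved removes this requirement.

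Two gaps remain. The constant $1200$ is crude, and we do not know the sharp constant in Theorem~\ref{thm:len}. Also, our $1/f$ lower bound is for uniform tie-breaking. For arbitrary compatible estimators, Theorem~\ref{thm:small}(a) gives only a lower bound of order $f^{-1/2}$.

\end{document}
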